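# Real-Time Reinforcement Learning with Generalization: Four Weight Vectors Suffice to Explore Linear MDPs with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes how much an agent has to remember in order to explore when its Q-values are computed linearly from $k$ features. Previous algorithms with polynomial guarantees keep a $k\times k$ matrix or a large set of past transitions. We show that neither is needed in linear Markov decision processes in which the agent can reset and every state has at most $b$ actions.

Our algorithm stores four weight vectors and performs $O(bk)$ operations per action. It reaches a goal state after an expected number of actions that is polynomial in $k$, $b$, a known norm bound on the model, and a known bound on the expected goal distance. The polynomial has high degree, but does not depend on the number of states. The algorithm combines Q-learning from random initial weights with a single softmax policy that takes the place of a replay buffer. With the same memory, it finds a policy that is near-optimal from the start distribution for any bounded linear reward. For this second task, memory linear in $k$ is necessary.

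## Introduction

Consider an agent that has to find a goal in an unknown state space that is far too large to tabulate. It sees each available action only through a vector of $k$ features, and it should do little work between two actions. The standard approach represents the Q-values by $k$ weights and adjusts them by gradient steps. We ask whether an agent with resources of this order can explore in polynomial time.

For tables, the answer goes back to [Koenig and Simmons, 1993]. Q-learning had been found to need exponential time [Whitehead, 1991]. Koenig and Simmons showed that, in deterministic domains, it becomes polynomial once the rewards or the initial values are chosen well. No data structure beyond the Q-values is required. They concluded that reinforcement learning can scale up. Methods whose memory is proportional to the table were later found for probabilistic domains [Strehl et al., 2006; Jin et al., 2018].

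Scaling up also requires generalization, and here the conclusion has not carried over. The basic model is the linear Markov decision process, or linear MDP [Yang and Wang, 2019; Jin et al., 2020]. The algorithm of [Jin et al., 2020] and its minimax-optimal successors, such as [He et al., 2023], store covariance matrices and past transitions. [Ishfaq et al., 2024] use gradient steps, but apply them to all stored transitions. Closest to our question, [Zanette and Wainwright, 2022] give a form of Q-learning that stores no transitions. It uses second-order updates and keeps a list of earlier policies in order to replay them. To our knowledge, every algorithm with a polynomial guarantee for all linear MDPs stores $\Omega(k^2)$ numbers in the worst case, even when resets are available.

We show that $O(k)$ numbers suffice. The main observation is that, in a linear MDP, one softmax policy can reproduce the state distribution of any mixture of policies. This holds even if it predicts the actions of that mixture badly. The agent can therefore fold all of its earlier exploring policies into $k$ weights and regenerate their experience on demand. Random initial Q-values then lead it to states that this experience does not cover.

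Several ingredients come from earlier work:

- Exploration by random value functions and random priors is due to [Osband et al., 2016; 2018]; see also [Burda et al., 2019].
- Frozen, truncated targets are analyzed by [Chen et al., 2023].
- Growing a mixture of exploring policies follows [Agarwal et al., 2020], and the distinction between known and unknown states follows [Brafman and Tennenholtz, 2002].
- Imitation by matching feature expectations goes back to [Abbeel and Ng, 2004] and [Ziebart et al., 2008]. [Moulin et al., 2025] use softmax policies to match the return of an arbitrary expert, and [Heinrich and Silver, 2016] learn an average policy by supervised learning.
- Our potential function is a form of the coverability argument of [Xie et al., 2023].

We use the following notation. $S$ is a finite or countable set of states. $A(s)$ is the non-empty set of at most $b$ actions in state $s$, and $P(s'\mid s,a)$ are the unknown transition probabilities. The agent can **reset** at any time. This counts as one action and puts it in a state drawn from a fixed start distribution $p_0$. The agent can read the features $\phi(s,a)\in\mathbb R^k$ of the actions in its current state, and $\|\phi(s,a)\|\le1$. Unmarked norms are Euclidean. We write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$ and $\langle\mu,f\rangle=\sum_s\mu(s)f(s)$.

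The state space is a **linear MDP with norm bound $W$** if, for every $f:S\to[-1,1]$, there is a vector $w_f$ with

$$Pf(s,a)=\phi(s,a)\cdot w_f\ \text{ for all }(s,a),\qquad \|w_f\|\le W. \tag{1}$$

Taking $f\equiv1$ shows that $W\ge1$. The usual normalization is $W=\sqrt k$. The agent knows $k$, $b$ and $W$.

Formally, the results are as follows. Greedy Q-learning with action penalties and fixed initial weights can fail to reach the goal under arbitrarily slight generalization (Theorem 1). Nevertheless, in every linear MDP with resets, four weight vectors suffice to reach a goal after $\mathrm{poly}(k,b,W,d)$ actions on average, where $d$ is a known bound on the expected goal distance from $p_0$ (Theorem 2). They also suffice to find a near-optimal policy for a linear reward in polynomial time (Theorem 3), a task that requires $\Omega(k)$ bits (Theorem 4).

## Reinforcement Learning with Features

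Fix a discount factor $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. A **trial** with a stationary policy $\pi$ begins with a reset. In each state, the trial ends with probability $1-\gamma$, and otherwise the agent executes an action drawn from $\pi$. The distribution $\mu_\pi$ of the state in which the trial ends satisfies

$$\mu_\pi(s')=(1-\gamma)p_0(s')+\gamma\sum_{s,a}\mu_\pi(s)\pi(a\mid s)P(s'\mid s,a). \tag{2}$$

Let $[x]=\min(1,\max(0,x))$. A weight vector $\theta$ defines the values

$$Q_\theta(s,a)=[\theta\cdot\phi(s,a)],\qquad U_\theta(s)=\max_aQ_\theta(s,a).$$

A weight vector $\psi$ defines the softmax policy $\pi_\psi(a\mid s)\propto\exp(\psi\cdot\phi(s,a))$. Greedy policies break ties by any fixed rule.

### Q-Learning

Figure 1 shows linear Q-learning with frozen target weights $\bar\theta$. We call one pass through steps 2a–2c a **fit**. Every fit starts from the same initial weights $u$. Rewards lie in $[0,1]$ and are scaled by $1-\gamma$, so that values lie in $[0,1]$.

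> 1. Set $\bar\theta:=0$.
> 2. Repeat $I$ times:
>    - a. Set $\theta:=u$.
>    - b. Repeat $N$ times: Run a trial with $\pi_\psi$, ending in $s$. Execute a uniformly random $a\in A(s)$, and observe the reward $r$ and the successor $s'$. Set
>      $$\theta:=\theta+\alpha\big((1-\gamma)r+\gamma U_{\bar\theta}(s')-\theta\cdot\phi(s,a)\big)\phi(s,a).$$
>    - c. Set $\bar\theta:=\theta$.
> 3. Return $\bar\theta$.

**Figure 1:** The procedure $\mathrm{Learn}(\psi,u)$

### The Replay Policy

We call $\pi_\psi$ the **replay policy**, because it supplies the states on which Q-learning is performed. The exploration algorithm (Figure 2) works in rounds. In each round it learns Q-values from new random initial weights. It then trains a new replay policy to imitate a mixture of the old one and the greedy policy.

> Initially, $\psi=0$. For $t=1,\dots,K$:
> 1. Draw $u\in\mathbb R^k$ with independent $\mathcal N(0,\sigma^2)$ entries.
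> 2. Set $\bar\theta:=\mathrm{Learn}(\psi,u)$, treating all rewards as zero. Let $\pi_t$ be greedy for $Q_{\bar\theta}$.
> 3. Set $\psi':=0$ and draw $J$ uniformly from $\{0,\dots,M-1\}$. Repeat $J$ times:
>    - a. Choose $\pi_t$ with probability $1/(t+1)$ and $\pi_\psi$ otherwise. Run a trial with the chosen policy, ending in $s$.
>    - b. In $s$, draw $a$ from the chosen policy and $a'$ from $\pi_{\psi'}$.
>    - c. Set $\psi':=\psi'+\beta\,(\phi(s,a)-\phi(s,a'))$.
> 4. Set $\psi:=\psi'$.

**Figure 2:** The exploration algorithm

The algorithm stores the four weight vectors $\psi$, $u$, $\theta$ and $\bar\theta$. The vector $\psi'$ reuses the space of $\theta$. Beyond these, it holds one feature vector and a constant number of scalars. It performs $O(bk)$ operations between two actions.

All parameters are determined by an accuracy $\eta\in(0,1/3]$:

$$\kappa=\frac\eta H,\qquad \sigma=\frac{4kbW}{\kappa^2},\qquad K=\Big\lceil\frac k\eta\Big\rceil,\qquad I=\Big\lceil H\ln\frac1\eta\Big\rceil,$$

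$$\alpha=\frac{\kappa^2}{4k\sigma^2},\quad N=\Big\lceil\frac{Kbk\sigma^2}{\alpha\eta^2}\Big\rceil,\quad \beta=\frac{\eta^2}{3H^2W^2(K+1)^2},\quad M=\Big\lceil\frac{1+\ln b}{\beta^2}\Big\rceil.$$

A trial followed by one more action takes $H+1$ actions on average. The expected number of actions in a complete run of Figure 2 is therefore at most

$$K(IN+M)(H+1)=O\big(k^8b^5W^4H^{12}\eta^{-14}\ln(1/\eta)\big). \tag{3}$$

We have chosen the parameters to keep the proofs short, and have not tried to minimize this bound.

## Task Representation

For the task of reaching a goal, let $G\subseteq S$ be the set of goal states, with $p_0(G)=0$. The agent recognizes a goal state and stops there. We use the goal-reward representation, in which all rewards are zero until a goal state is entered. This agrees with step 2 of Figure 2.

In the analysis, we let the algorithm continue after it has entered $G$. This requires no assumption about the goal states. We can give each of them a single action that copies the features and transitions of some non-goal action, which preserves (1).

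Every finite state space with $e$ state-action pairs is a linear MDP with unit-vector features, $k=e$ and $W=\sqrt e$. In general, $k$ takes over the role of $e$ through the following known fact. Its proof is the barycentric spanner argument of [Awerbuch and Kleinberg, 2008].

**Lemma 1** *Let $\bar p(s')=\max\big(p_0(s'),\ \sup_{s,a}P(s'\mid s,a)\big)$. Then $\sum_s\bar p(s)\le k+1$, and $\mu_\pi\le\bar p$ for every policy $\pi$.*

*Proof.* Applying (1) to the indicator functions of states shows that the rows $P(\cdot\mid s,a)$ span a space of dimension at most $k$. Given finitely many rows, choose among them a basis of their span with the largest absolute determinant. By Cramer's rule, each given row is a combination of the basis rows with coefficients in $[-1,1]$. The rows are non-negative, so their pointwise maximum is at most the sum of the basis rows, which has mass at most $k$. Monotone convergence extends this to all rows, and $p_0$ adds at most one. By (2), $\mu_\pi$ is a convex combination of $p_0$ and the rows. ∎

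## Complexity of Reaching a Goal State

### Using Fixed Initial Weights

We first check that the tabular result does not transfer directly. **Greedy linear Q-learning with action penalties** executes an action that maximizes $\theta\cdot\phi(s,a)$, breaking ties uniformly. It then adds

$$\alpha\big(-1+\gamma\max_{a'}\theta\cdot\phi(s',a')-\theta\cdot\phi(s,a)\big)\phi(s,a)$$

to $\theta$. It is well known in practice that generalization can erase optimism [Rashid et al., 2020]. Very little generalization is enough.

**Theorem 1** *Let $0<\rho\le1/2$ and $k=\lfloor1/\rho\rfloor+3$. For every fixed initial weight vector in $\mathbb R^k$, there is a deterministic linear MDP with one non-goal state and goal distance one that has the following properties. The features of the actions in that state have length one and pairwise inner products in $[0,\rho]$. With probability at least $1-\rho$, greedy linear Q-learning with action penalties never reaches the goal. This holds for all learning rates in $(0,1]$ and all $\gamma\in(0,1]$.*

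*Proof.* Let $m=k-2$, so that $m\rho>1$ and $m\rho^2\le3/4$. Choose orthonormal vectors $v_0,\dots,v_m$ that are orthogonal to the initial weights. The non-goal state has $m$ loops, with features $v_1,\dots,v_m$. It also has one action that leads to the goal, with feature $\rho\sum_{i\ge1}v_i+\sqrt{1-m\rho^2}\,v_0$. These features are linearly independent, so the MDP is linear.

All values start at zero, so the first action is a loop with probability $m/(m+1)\ge1-\rho$. Let $x_i=\theta\cdot v_i$. As long as only loops have been executed, we have $x_0=0$, all $x_i\le0$, and $\sum_ix_i<0$. The value of the goal action is then
$$\rho\sum_{i\ge1}x_i<\frac1m\sum_{i\ge1}x_i\le\max_{i\ge1}x_i,$$
so the next action is a loop again. ∎

In a table, the Q-values do two jobs. They record where the agent has been, and they attract it to where it has not been. Figure 2 gives the first job to the replay policy and the second to the random initial weights.

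### Using a Policy as Memory

Let $\nu_t$ be the distribution $\mu_{\pi_\psi}$ at the beginning of round $t$, let $\nu_{K+1}$ be this distribution at the end of the run, and let $\mu_t=\mu_{\pi_t}$. The next lemma says that the measure $t\nu_t$ behaves like a buffer to which round $t$ adds $\mu_t$.

**Lemma 2** *For every $t\le K$,*
$$\mathbb E\,\big\|(t+1)\nu_{t+1}-t\nu_t-\mu_t\big\|_1\le\eta .$$

*Proof.* Condition on everything before step 3 of round $t$. The pairs $(s,a)$ drawn in that step are independent, with a common distribution $m(s,a)$. Its state marginal is $m(s)=(t\nu_t(s)+\mu_t(s))/(t+1)$. Averaging (2) over the two policies gives

$$m(s')=(1-\gamma)p_0(s')+\gamma\sum_{s,a}m(s,a)P(s'\mid s,a). \tag{4}$$

For a weight vector $x$, let $\ell(x)=-\sum_{s,a}m(s,a)\ln\pi_x(a\mid s)$. Then

$$\nabla\ell(x)=\sum_{s,a}c(s,a)\phi(s,a),\qquad\text{where } c(s,a)=m(s)\pi_x(a\mid s)-m(s,a).$$

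By (1), for every $f:S\to[-1,1]$,
$$\sum_{s,a}c(s,a)Pf(s,a)=\nabla\ell(x)\cdot w_f\le W\|\nabla\ell(x)\|.$$
The signed measure $\sum_{s,a}c(s,a)P(\cdot\mid s,a)$ therefore has $\ell_1$-norm at most $W\|\nabla\ell(x)\|$. Subtract (4) from equation (2) for $\pi_x$. For the state distributions, this gives
$$\|\mu_{\pi_x}-m\|_1\le\gamma\|\mu_{\pi_x}-m\|_1+\gamma W\|\nabla\ell(x)\|,$$
and hence

$$\|\mu_{\pi_x}-m\|_1\le HW\,\|\nabla\ell(x)\|. \tag{5}$$

Thus only the gradient of the imitation loss has to be small. The loss itself may stay large.

To make the gradient small, we use the argument of [Ghadimi and Lan, 2013]. We have $\ell\ge0$ and $\ell(0)\le\ln b$. The Hessian of $\ell$ is an average of covariance matrices of feature vectors, so its norm is at most one. The direction in step 3c has mean $-\nabla\ell(\psi')$ and length at most two. Consecutive iterates therefore satisfy
$$\mathbb E\,\ell(\psi'_{j+1})\le\mathbb E\,\ell(\psi'_j)-\beta\,\mathbb E\|\nabla\ell(\psi'_j)\|^2+2\beta^2 .$$
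Summing over $j<M$ yields
$$\mathbb E\|\nabla\ell(\psi'_J)\|^2\le\frac{\ln b}{\beta M}+2\beta\le3\beta.$$
By (5), $\mathbb E\|\nu_{t+1}-m\|_1\le HW\sqrt{3\beta}=\eta/(K+1)$. Multiplying by $t+1$ proves the lemma. ∎

**Definition 1** *The **novelty** of round $t$ is $\mathrm{new}_t=\sum_s\max\big(0,\ \mu_t(s)-t\nu_t(s)\big)$.*

Lemma 3 contains the central invariant. In the tabular analysis, each step moves the sum of the Q-values toward a bound. Here, novelty fills a buffer whose capacity is $k+1$.

**Lemma 3** $\displaystyle\ \frac1K\sum_{t=1}^K\mathbb E\,\mathrm{new}_t\le2\eta.$

*Proof.* Let $\Phi_t=\sum_s\min(\bar p(s),t\nu_t(s))$. By Lemma 1, $\Phi_1=1$ and $\Phi_{K+1}\le k+1$. In every state,
$$\min(\bar p,\ t\nu_t+\mu_t)\ge\min(\bar p,\ t\nu_t)+\max(0,\ \mu_t-t\nu_t).$$
This is clear if $\mu_t\le t\nu_t$. Otherwise, the right side equals $\mu_t$, because $t\nu_t<\mu_t\le\bar p$, and the left side is at least $\mu_t$. Summing over the states and using Lemma 2 gives
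$$\mathbb E\,\Phi_{t+1}\ge\mathbb E\,\Phi_t+\mathbb E\,\mathrm{new}_t-\eta.$$
Hence $\sum_t\mathbb E\,\mathrm{new}_t\le k+K\eta\le2K\eta$. ∎

### Using Random Initial Weights

Fix the replay weights $\psi$. Let $C=\mathbb E[\phi\phi^\top]$ for the pair $(s,a)$ sampled in step 2b of Figure 1, and let
$$L=(\mathrm{Id}-\alpha C)^N .$$
These symmetric matrices appear only in the analysis.

Assume that the mean reward is $r(s,a)=\phi(s,a)\cdot w_r$ with $\|w_r\|\le W$. During exploration, $w_r=0$. By (1), every fit then has a **target vector** $w$ with
$$\phi\cdot w=(1-\gamma)r+\gamma PU_{\bar\theta}\in[0,1],\qquad\|w\|\le W.$$

**Lemma 4** *Let $u$ be zero, or be drawn as in Figure 2. Every fit of $\mathrm{Learn}(\psi,u)$ ends with*
$$\theta=w+Lu-Lw+\mathrm{err},\qquad\mathbb E\|\mathrm{err}\|\le\kappa .$$
*Moreover, $\operatorname{tr}(CL^2)\le\eta^2/(Kb\sigma^2)$.*

*Proof.* Condition on everything before the fit, so that $u$ and $w$ are fixed. Let $x_j$ be the value of $\theta-w$ after $j$ updates. Let $\phi_j$ be the next feature vector, and let $\xi_j$ be the sampled target minus $\phi_j\cdot w$. Then $|\xi_j|\le1$, and $\xi_j$ has mean zero given $\phi_j$ and the past. The update reads
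$$x_{j+1}=x_j+\alpha(\xi_j-\phi_j\cdot x_j)\phi_j .$$
Since $\alpha\le1$, expanding the square gives
$$\mathbb E\|x_{j+1}\|^2\le\mathbb E\|x_j\|^2-\alpha\,\mathbb E(\phi_j\cdot x_j)^2+\alpha^2.$$
Therefore
$$\alpha\sum_{j<N}\mathbb E(\phi_j\cdot x_j)^2\le\|x_0\|^2+\alpha^2N. \tag{6}$$

Let $B=\mathrm{Id}-\alpha C$. Then $x_{j+1}=Bx_j+\alpha\zeta_j$, where $\zeta_j$ is $(\xi_j-\phi_j\cdot x_j)\phi_j$ minus its mean given the past. It follows that
$$\mathrm{err}=x_N-Lx_0=\alpha\sum_{j<N}B^{N-1-j}\zeta_j,$$
and the terms of this sum are martingale differences. Centering does not increase a second moment, so
$$\mathbb E\|B^i\zeta_j\|^2\le\mathbb E\big[(\xi_j^2+(\phi_j\cdot x_j)^2)\|B^i\phi_j\|^2\big]\le\operatorname{tr}(CB^{2i})+\mathbb E(\phi_j\cdot x_j)^2 .$$
Every eigenvalue $\lambda$ of $C$ lies in $[0,1]$ and satisfies $\alpha\lambda\sum_{i<N}(1-\alpha\lambda)^{2i}\le1$. Hence
$$\alpha\sum_{i<N}\operatorname{tr}(CB^{2i})\le k. \tag{7}$$
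Combining (6) and (7) gives
$$\mathbb E\|\mathrm{err}\|^2\le\alpha\big(k+\|u-w\|^2+\alpha^2N\big).$$

We now average over $u$ and the earlier fits. We have $\mathbb E\|u-w\|^2\le2k\sigma^2+2W^2$ and $\alpha^2N\le Kb+1\le\sigma$. Since $k+2W^2+\sigma\le2k\sigma^2$, we obtain $\mathbb E\|\mathrm{err}\|^2\le4k\sigma^2\alpha=\kappa^2$.

Finally, each of the $N$ traces in (7) is at least $\operatorname{tr}(CL^2)$. Thus $\operatorname{tr}(CL^2)\le k/(\alpha N)\le\eta^2/(Kb\sigma^2)$. ∎

The same matrix $L$ describes what a fit fails to learn, namely $Lw$, and what remains of the initial weights, namely $Lu$. Large random initial weights therefore tend to survive where the learned values cannot be trusted.

**Definition 2** *Let $\omega(s,a)=\|L\phi(s,a)\|$. An action is **known** if $W\omega(s,a)\le\kappa$, and a state is known if all of its actions are. The function $R:S\to[0,1]$ is the unique solution of*
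$$R(s)=1\ \text{ if $s$ is unknown},\qquad R(s)=\gamma\max_aPR(s,a)\ \text{ if $s$ is known}.$$
*We write $R_t=\langle p_0,R\rangle$ for the replay weights at the beginning of round $t$.*

In words, $R_t$ is the largest discounted probability with which any policy reaches an unknown state.

**Lemma 5** $\displaystyle\ \frac1K\sum_{t=1}^K\mathbb E\,R_t\le25H\eta .$

*Proof.* Condition on the history before round $t$. This fixes $\nu_t$, $L$ and $R$. Let
$$g(s,a)=\phi(s,a)\cdot Lu .$$
This is a normal variable with mean zero and standard deviation $\sigma\omega(s,a)$.

*Step 1: $g$ is large on almost all unknown actions.* Call a state **deceptive** if it has an unknown action with $|g|<1+W\omega$. For a fixed unknown action, this event has probability at most
$$\frac{1+W\omega}{\sigma\omega}\le\frac{2W}{\kappa\sigma}.$$
Let $q$ be the sum of $\bar p(s)$ over the deceptive states. By Lemma 1,
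$$\mathbb E\,q\le(k+1)\,b\,\frac{2W}{\kappa\sigma}\le\kappa .$$
The deceptive states have probability at most $q$ under $p_0$, under every row of $P$, and under every $\mu_\pi$. This holds even for policies that depend on $u$.

*Step 2: Q-learning solves a perturbed task.* Let $Q^g$ and $U^g$ solve
$$Q^g=[\gamma PU^g+g],\qquad U^g(s)=\max_aQ^g(s,a).$$
These equations define a $\gamma$-contraction, so they have a unique solution. Let $Q_i$ and $U_i$ be the values of $\bar\theta$ after $i$ fits. By Lemma 4,
$$Q_{i+1}=\big[\gamma PU_i+g-\phi\cdot Lw+\phi\cdot\mathrm{err}_i\big],\qquad|\phi\cdot Lw|\le W\omega .$$

Consider an action of a state that is not deceptive. If the action is known, then $|\phi\cdot Lw|\le\kappa$. If it is unknown, then $|g|\ge1+W\omega$. In that case, the numbers $\gamma PU_i+g$ and $\gamma PU_i+g-\phi\cdot Lw$ are both at least one or both at most zero. In either case,
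$$\big|Q_{i+1}-[\gamma PU_i+g]\big|\le\kappa+\|\mathrm{err}_i\| .$$
Let $D_i$ be the supremum of $|Q_i-Q^g|$ over all such actions, or zero if there are none. Then $D_0\le1$ and
$$D_{i+1}\le\gamma(D_i+q)+\kappa+\|\mathrm{err}_i\|.$$
Consequently,
$$\mathbb E\,D_I\le\gamma^I+3H\kappa\le4\eta. \tag{8}$$

*Step 3: the perturbed task is optimistic on average.* Let $Y=\min(1,\ U^g+U^{-g})$. Since $[x]+[y]\ge[x+y]$ for all real $x$ and $y$,
$$Q^g+Q^{-g}\ge\big[\gamma P(U^g+U^{-g})\big]\ge\gamma PY .$$
Hence $Y(s)\ge\gamma\max_aPY(s,a)$ in every state. An unknown state that is not deceptive has an action with $|g|\ge1$, so $Y=1$ there.

Let $\Delta$ be the supremum of $\max(0,R-Y)$ over the states that are not deceptive, or zero if there are none. Only known states can contribute to $\Delta$, and in these states
$$R-Y\le\gamma\max_aP(R-Y)\le\gamma(\Delta+q).$$
Thus $\Delta+q\le Hq$, and so $R_t\le\langle p_0,Y\rangle+Hq$. The functions $g$ and $-g$ have the same distribution. Therefore
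$$R_t\le2\,\mathbb E\langle p_0,U^g\rangle+H\,\mathbb E\,q. \tag{9}$$

*Step 4: a large perturbed value forces novelty.* Let $h(s)=\min(1,\max_a|g(s,a)|)$. The policy $\pi_t$ is greedy for $Q_I$. In a state that is not deceptive, we therefore have
$$U^g(s)\le Q^g(s,\pi_t(s))+2D_I\le\gamma PU^g(s,\pi_t(s))+h(s)+2D_I .$$
In a deceptive state, the outer inequality holds after adding one to its right side. We average under $\mu_t$ and use (2):
$$(1-\gamma)\langle p_0,U^g\rangle\le\langle\mu_t,h\rangle+2D_I+q. \tag{10}$$

Split $\mu_t$ into $\min(\mu_t,t\nu_t)$ and a remainder of mass $\mathrm{new}_t$. The first part has mass at most one, so the Cauchy–Schwarz inequality gives
$$\langle\mu_t,h\rangle\le\mathrm{new}_t+\sqrt{t\,\langle\nu_t,h^2\rangle}.$$
By Lemma 4,
$$\mathbb E\langle\nu_t,h^2\rangle\le\sigma^2\sum_s\nu_t(s)\sum_a\omega(s,a)^2\le\sigma^2b\operatorname{tr}(CL^2)\le\eta^2/K .$$
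Hence $\mathbb E\langle\mu_t,h\rangle\le\mathbb E\,\mathrm{new}_t+\eta$. Together with (8)–(10) and $\mathbb E\,q\le\eta$, this yields
$$R_t\le H\big(2\,\mathbb E\,\mathrm{new}_t+2\eta+16\eta+3\eta\big).$$
We remove the conditioning, average over $t$, and apply Lemma 3. ∎

**Theorem 2** *Consider a linear MDP with resets in which some policy reaches a goal state from $p_0$ after at most $d$ actions on average. Set $H=2d$ and $\eta=1/(200H)$, and repeat the algorithm of Figure 2 until a goal state is entered. The expected number of actions is*
$$O\big(k^8b^5W^4d^{26}\ln(2d)\big).$$
*The agent stores $O(k)$ numbers and performs $O(bk)$ operations per action.*

*Proof.* Fix the replay weights at the beginning of round $t$. By (1), $P(G\mid s,a)=\phi(s,a)\cdot w_G$ for a vector with $\|w_G\|\le W$. Let $p$ be the probability that the successor $s'$ in step 2b of Figure 1 is a goal state. We claim that $p\le1/N$ implies $R_t\ge1/4$.

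Since $0\le\phi\cdot w_G\le1$, we have $w_G^\top Cw_G\le p$. For $\lambda\in[0,1]$, the number $1-(1-\alpha\lambda)^N$ lies between zero and $\min(1,\alpha N\lambda)$. If $p\le1/N$, it follows that
$$\|(\mathrm{Id}-L)w_G\|^2\le\alpha N\,w_G^\top Cw_G\le\alpha\le\kappa^2 .$$
Every known action then satisfies
$$P(G\mid s,a)=\phi\cdot Lw_G+\phi\cdot(\mathrm{Id}-L)w_G\le2\kappa .$$

Let $F(s)$ be the largest expectation of $\gamma^T$ that any policy achieves from $s$, where $T$ is the time at which it reaches $G$. Outside $G$, we have $F=\gamma\max_aPF$. Since $\gamma^T\ge1-T/H$, we also have $\langle p_0,F\rangle\ge1/2$.

Let $\Delta$ be the supremum of $\max(0,F-R)$ outside $G$. Unknown states do not contribute to it, and in known states outside $G$ we have $F-R\le\gamma(\Delta+2\kappa)$. Hence $\Delta\le2H\kappa=2\eta$, and $R_t\ge1/2-2\eta\ge1/4$. This proves the claim.

By Lemma 5, the average of $R_1,\dots,R_K$ has expectation at most $1/8$. With probability at least $1/2$, some round therefore begins with $R_t<1/4$. Consider the first such round. By the claim, $p>1/N$, so the $N$ independent samples of its first fit enter $G$ with probability more than $1/2$.

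Each run thus succeeds with probability at least $1/4$. The runs are independent, so the expected number of actions is at most four times (3). ∎

## Determining Optimal Policies

We now let the rewards be any random numbers in $[0,1]$ with mean $r(s,a)=\phi(s,a)\cdot w_r$, where $w_r$ is unknown and $\|w_r\|\le W$. The value $U^\pi(s)$ is $1-\gamma$ times the expected total discounted reward of $\pi$ from $s$. The optimal values are $U^*$ and $Q^*$.

The algorithm in Figure 3 first explores and then performs Q-learning once more, this time from zero initial weights.

> 1. Draw $t$ uniformly from $\{1,\dots,K\}$ and run the first $t-1$ rounds of Figure 2.
> 2. Set $\bar\theta:=\mathrm{Learn}(\psi,0)$, using the true rewards.
> 3. Output the policy $\pi$ that is greedy for $Q_{\bar\theta}$.

**Figure 3:** Determining a near-optimal policy

**Theorem 3** *In every linear MDP with resets and with linear rewards as above, the output of Figure 3 satisfies*
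$$\mathbb E\,\langle p_0,\ U^*-U^\pi\rangle\le58HI\eta .$$
*For every $\varepsilon\in(0,1)$, an expected loss of at most $\varepsilon$ is thus achieved after $\tilde O(k^8b^5W^4H^{40}\varepsilon^{-14})$ actions on average, where $\tilde O$ hides powers of $\ln(2H/\varepsilon)$. The agent stores $O(k)$ numbers and performs $O(bk)$ operations per action.*

*Proof.* Let $R$ belong to the replay weights used in step 2, and let $Q_i$ be the values after $i$ fits. Define $c_0=1$ and $c_{i+1}=\gamma c_i+\kappa+\|\mathrm{err}_i\|$. By Lemma 4, $\mathbb E\,c_I\le\gamma^I+2H\kappa\le3\eta$.

We show by induction that
$$|Q_i(s,a)-Q^*(s,a)|\le R(s)+c_i\quad\text{for all }(s,a).$$
Both values lie in $[0,1]$, which settles the case $i=0$ and all unknown states. In a known state, Lemma 4 with $u=0$ shows that $Q_{i+1}$ is within $\kappa+\|\mathrm{err}_i\|$ of $(1-\gamma)r+\gamma PU_i$. Hence
$$|Q_{i+1}-Q^*|\le\gamma P(R+c_i)+\kappa+\|\mathrm{err}_i\|\le R(s)+c_{i+1}.$$

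The greedy policy therefore satisfies $U^*(s)-Q^*(s,\pi(s))\le2R(s)+2c_I$. Let $s_0,s_1,\dots$ be its trajectory from $p_0$, and let $\mathbb E_\pi$ denote expectation over this trajectory. Since $R(s)\ge\gamma PR(s,a)$ for all $(s,a)$, we have $\gamma^j\,\mathbb E_\pi R(s_j)\le\min(R_t,\gamma^j)$. Telescoping gives
$$\langle p_0,U^*-U^\pi\rangle=\sum_{j\ge0}\gamma^j\,\mathbb E_\pi\big[U^*(s_j)-Q^*(s_j,\pi(s_j))\big]\le2IR_t+2H\gamma^I+2Hc_I .$$
By Lemma 5, the expectation of the right side is at most $50HI\eta+8H\eta\le58HI\eta$.

For the second statement, take $\eta$ to be a sufficiently small constant times $\varepsilon/(H^2\ln(2H/\varepsilon))$ and use (3). ∎

Step 1 never looks at the rewards. The single vector $\psi$ that it produces can therefore be reused for every linear reward function. Each new task requires only a new execution of step 2.

The amount of memory cannot be reduced substantially, since a good policy already takes $\Omega(k)$ bits to describe.

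**Theorem 4** *Let $k\ge3$, $b=2$, $W=\sqrt k$ and $\gamma=1/2$. Suppose that an algorithm has expected loss at most $1/16$ on all linear MDPs with linear rewards and these parameters, and that its output policy is determined by $B$ bits of memory. Then $B\ge\lfloor(k-1)/2\rfloor/8-1$.*

*Proof.* Take $n=\lfloor(k-1)/2\rfloor$ equally likely start states with two actions each. All actions lead to an absorbing state without reward, and all state-action pairs have distinct unit-vector features. In each start state, one action is chosen independently and uniformly to have reward one. The other has reward zero.

By Markov's inequality, with probability at least $1/2$ the output policy collects an expected reward of at least $3/4$. By Hoeffding's inequality, any fixed policy does so with probability at most $\exp(-n/8)$ over the choice of rewards. There are at most $2^B$ possible outputs, so $2^B\exp(-n/8)\ge1/2$. ∎

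## Extensions

**Finite horizons.** The cited work on linear MDPs mostly considers episodes of length $T$, with a separate linear model for each stage. This is a special case of our setting. Give each stage its own block of $k$ coordinates, and add an absorbing final state with one more coordinate. The result is a linear MDP with $kT+1$ features and norm bound $W\sqrt{T+1}$. A reset is carried out by finishing the episode.

Set $\gamma=T/(T+1)$ and multiply the rewards of stage $j=1,\dots,T$ by $\gamma^{T-j}$. The value of every policy is then its expected total reward times $(1-\gamma)\gamma^{T-1}$, and this factor is at least $1/(3(T+1))$. Theorem 3 thus finds a near-optimal policy in polynomially many episodes while storing $O(kT)$ numbers. This is a constant times the size of one linear Q-function for the task.

**Finite precision.** The memory bound does not rely on storing long real numbers. Let $\iota=\min(\kappa/(N+2),\beta^2)$. Round every weight vector after each change, with an error of norm at most $\iota$. Also replace $u$ by zero whenever $\|u\|>k\sigma^2/\iota$, which changes $u$ by at most $\iota$ in expected norm. In the analysis, $u$ continues to denote the exact normal vector.

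Within a fit, the samples do not depend on $\theta$, and the update is non-expansive in $\theta$. These changes therefore add at most $(N+2)\iota\le\kappa$ to $\mathbb E\|\mathrm{err}\|$. The loss $\ell$ is 2-Lipschitz, so they raise the bound $3\beta$ in Lemma 2 to at most $5\beta$. Decreasing $\eta$ by a constant factor compensates for both effects. All weights are now polynomially bounded, so each takes $O(\log(kbWH/\eta))$ bits. The storage for the weights thus matches Theorem 4 up to this logarithmic factor.

**Limitations.** Three restrictions remain. First, the replay policy relies on resets, which the tabular result of Koenig and Simmons does not need. We do not know whether they can be avoided. Second, we assume that the transitions are linear, which is stronger than assuming that the optimal Q-values are. Third, our bounds on the number of actions depend on $b$ and are far larger than those of algorithms that keep a covariance matrix. How much of this gap is forced by linear memory is open.

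## Conclusion

Koenig and Simmons showed that a tabular agent can explore efficiently with no more memory than its Q-values occupy. With linear generalization, their algorithm can fail, and the known remedies have needed at least quadratic memory (Figure 4).

| Algorithm for linear MDPs with resets | What it keeps from the past |
|---|---|
| [Jin et al., 2020] | $k\times k$ matrices and all transitions |
| [Zanette and Wainwright, 2022] | $k\times k$ matrices and a list of policies |
| [Ishfaq et al., 2024] | all transitions |
| Figures 2 and 3 | four weight vectors |

**Figure 4:** Memory of algorithms with polynomial guarantees

This paper has shown that, in linear MDPs with resets, a constant multiple of the memory for the Q-values is again enough. It suffices both for reaching a goal state and for determining near-optimal policies in polynomial time, using only gradient updates. Random initial weights lead the agent to what it has not learned, and one softmax policy lets it return to what it has.

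## References

Abbeel, P., and Ng, A. 2004. Apprenticeship learning via inverse reinforcement learning. *ICML*.

Agarwal, A.; Henaff, M.; Kakade, S.; and Sun, W. 2020. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74.

Brafman, R., and Tennenholtz, M. 2002. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3.

Burda, Y.; Edwards, H.; Storkey, A.; and Klimov, O. 2019. Exploration by random network distillation. *ICLR*.

Chen, Z.; Clarke, J.-P.; and Maguluri, S. T. 2023. Target network and truncation overcome the deadly triad in Q-learning. *SIAM Journal on Mathematics of Data Science* 5.

Ghadimi, S., and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23.

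He, J.; Zhao, H.; Zhou, D.; and Gu, Q. 2023. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.

Heinrich, J., and Silver, D. 2016. Deep reinforcement learning from self-play in imperfect-information games. arXiv:1603.01121.

Ishfaq, H.; Lan, Q.; Xu, P.; Mahmood, A. R.; Precup, D.; Anandkumar, A.; and Azizzadenesheli, K. 2024. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*.

Jin, C.; Allen-Zhu, Z.; Bubeck, S.; and Jordan, M. 2018. Is Q-learning provably efficient? *NeurIPS*.

Jin, C.; Yang, Z.; Wang, Z.; and Jordan, M. 2020. Provably efficient reinforcement learning with linear function approximation. *COLT*.

Koenig, S., and Simmons, R. 1993. Complexity analysis of real-time reinforcement learning. *AAAI*.

Moulin, A.; Neu, G.; and Viano, L. 2025. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. Preprint.

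Osband, I.; Van Roy, B.; and Wen, Z. 2016. Generalization and exploration via randomized value functions. *ICML*.

Osband, I.; Aslanides, J.; and Cassirer, A. 2018. Randomized prior functions for deep reinforcement learning. *NeurIPS*.

Rashid, T.; Peng, B.; Böhmer, W.; and Whiteson, S. 2020. Optimistic exploration even with a pessimistic initialisation. *ICLR*.

Strehl, A.; Li, L.; Wiewiora, E.; Langford, J.; and Littman, M. 2006. PAC model-free reinforcement learning. *ICML*.

Whitehead, S. 1991. A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*.

Xie, T.; Foster, D.; Bai, Y.; Jiang, N.; and Kakade, S. 2023. The role of coverage in online reinforcement learning. *ICLR*.

Yang, L., and Wang, M. 2019. Sample-optimal parametric Q-learning using linearly additive features. *ICML*.

Zanette, A., and Wainwright, M. 2022. Stabilizing Q-learning with linear architectures for provably efficient learning. *ICML*.

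Ziebart, B.; Maas, A.; Bagnell, J. A.; and Dey, A. 2008. Maximum entropy inverse reinforcement learning. *AAAI*.
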